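\documentclass[letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,framed}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{mainresult}{(Main Result)}
\newcommand{\I}{\mathcal{I}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\pass}{\mathrm{pass}}
\newcommand{\raid}{\mathrm{raid}}

\title{Price Halving and Withheld Goods:\\ How Much Must an Item-Pricing Seller Know?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller has one copy of each of $m$ goods. She posts static item prices, possibly withholding some goods, and buyers then arrive in adversarial order. Anshelevich and Sekar showed that if she knows the buyers' XoS valuations, her revenue can be within a factor $O(\log^2 m)$ of the optimum welfare. We ask how much of this knowledge she needs. Suppose that she is told the value of the optimum welfare and any $B<m$ further bits about the market, with no limit on computation. We show that the best approximation factor, for both XoS and subadditive buyers, is
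\[
2^{(1+o(1))\sqrt{2\log\frac{m}{B+1}+(\log\log m)^2}}.
\]
For instance, a factor of $\log^2 m$ takes $m/2^{(3/2+o(1))(\log\log m)^2}$ bits. The lower bound holds for two buyers in a known order, against arbitrary randomized non-uniform prices.

Although the seller needs almost linearly many bits, she needs only one price. With full information, a single price on a well-chosen set of goods gives a tight factor of $\Theta(\log^2 m/\log\log m)$ for subadditive buyers. For XoS buyers and $D$ distinct prices, the tight factor is $\Theta(\log m+\log^2 m/(D\log\log m))$.
\end{abstract}

\section{Introduction}

In \emph{static item pricing}, a seller attaches a price to each good once, and every arriving buyer takes her favorite bundle from what is left. The mechanism asks very little of the buyers. It may ask a great deal of the seller, because limited supply lets an early buyer spend almost nothing and still change what all later buyers want. This paper measures how much the seller has to know in order to earn good revenue in spite of this. Throughout, there is one copy of each of $m$ goods, and revenue is compared with the optimum social welfare.

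\vskip 3pt\noindent\textbf{Two Extremes of Information~} Earlier work considers a seller who knows almost nothing or a seller who knows everything. If she knows only the scale of the optimum welfare, a random common price on all goods is a $2^{O(\sqrt{\log m\log\log m})}$-approximation for subadditive buyers~\cite{BBM}. A common price on all goods must lose $2^{\Omega(\sqrt{\log m})}$, even for known XoS buyers~\cite{CHK}. At the other extreme, Anshelevich and Sekar~\cite{AS} obtain $O(\log^2 m)$ for known XoS buyers. Their \emph{item halving} algorithm simulates the market repeatedly, withholds some goods, and gives each remaining good its own price.

They also suggest an explanation for the difference: goods must be priced differently, and the seller needs the valuations in order to tell what each good is worth. This raises a quantitative question.
\begin{quote}
\emph{How many bits must the seller know about the market to reach a given approximation factor, and what must those bits tell her?}
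\end{quote}
We determine the whole trade-off, including the constant in the exponent. A polylogarithmic factor requires $m^{1-o(1)}$ bits, which confirms that extensive knowledge is needed. However, the bits need not describe relative values. For factors down to $\log^2 m$, an asymptotically optimal message names one price and the goods to be offered at it.

\subsection{Summary of Contributions}

A \emph{$B$-bit seller} knows the value of the optimum welfare and receives $B$ bits from an advisor who sees the entire market. She may randomize, and neither party is computationally limited. Logarithms are in base two. For $0\le B<m$, define
\[
\Lambda=\Lambda(m,B):=\sqrt{2\log\frac{m}{B+1}+(\log\log m)^2}.
\]

\begin{mainresult}
For subadditive buyers in adversarial order, some $B$-bit seller achieves a factor $O(\Lambda 2^{\Lambda})$. Even for two XoS buyers in a fixed order, every $B$-bit seller loses a factor $2^{\Lambda-O(\sqrt{\Lambda\log\Lambda})}$.
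\end{mainresult}

The two halves are Theorems~\ref{thm:upper} and~\ref{thm:lower}. With $m^{\beta}$ bits, for fixed $\beta\in[0,1)$, the best factor is $2^{(1+o(1))\sqrt{2(1-\beta)\log m}}$. In particular, the first $m^{o(1)}$ bits do not even improve the leading constant achieved by a random common price. For fixed $c>1$, the least number of bits that yields a factor $\log^c m$ is
\[
m\Big/2^{\left(\frac{c^2-1}{2}+o(1)\right)(\log\log m)^2}.
\]
The lower bound does not depend on how the information is gathered. It covers queries, surveys and past sales alike, as long as the answers fit in $B$ bits.

\begin{table}[htb]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|}
\hline
\textbf{Setting} & \textbf{Previous upper bound} & \textbf{This paper (tight)}\\ \hline
$B$ bits, XoS or subadditive & $2^{O(\sqrt{\log m\log\log m})}$ \cite{BBM} & $2^{(1+o(1))\Lambda}$\\ \hline
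Full information, one price, subadditive & $2^{O(\sqrt{\log m\log\log m})}$ \cite{BBM} & $\Theta\big(\frac{\log^2 m}{\log\log m}\big)$\\ \hline
Full information, $D$ prices, XoS & $O(\log^2 m)$ for $D=m$ \cite{AS} & $\Theta\big(\log m+\frac{\log^2 m}{D\log\log m}\big)$\\ \hline
\end{tabular}
\caption{Optimum welfare divided by revenue, for unit supply and adversarial arrivals. The seller may withhold goods, and withholding does not count as a price.}
\end{table}

\subsubsection*{Price Halving: One Price Suffices}
Our upper bounds come from a short procedure that we call \emph{price halving}. It starts from prices at which no buyer gains anything and halves them repeatedly. Whenever a simulated sale earns too little, the goods that were sold are withdrawn for good. Because they earned little, few goods are withdrawn, and they are cheap to describe.

The procedure shows that a \emph{single} price, together with withholding, gives an $O(\log^2m/\log\log m)$-approximation for known subadditive buyers. For unit supply this improves the factor of~\cite{AS}, for a larger class of valuations and with one price in place of $m$. By the lower bound of~\cite{CHK}, withholding is essential here. We also show that this factor is optimal for one price, and we determine the value of each further price for XoS buyers (Theorem~\ref{thm:prices}).

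\subsection{Related Work}

The closest papers are those of Balcan, Blum and Mansour~\cite{BBM}, Chakraborty, Huang and Khanna~\cite{CHK}, and Anshelevich and Sekar~\cite{AS}. For static non-uniform prices, the only lower bound in these papers is $\Omega(\log m)$, even for an uninformed seller. Chakraborty et al.\ give an uninformed static scheme with a polylogarithmic factor when there are polylogarithmically many buyers with quasi-polynomially many XoS clauses. Our hard instance has two buyers but far more clauses. For a common price that may change between buyers, they prove an upper bound of $O(\log^2 m)$ and a lower bound of $\Omega((\log m/\log\log m)^2)$.

We build on several ideas from these papers. Telescoping over doubled prices goes back to~\cite{GHK,BBM}, and our analysis of a random common price is a variant of that in~\cite{BBM}. Simulating the market and continuing with the unsold goods is one of the two steps of item halving~\cite{AS}. The harmonic valuation is from~\cite{BBM}. The lower bounds for common prices in~\cite{BBM,CHK} use a low-value first buyer who spoils the bundles of the second, and they replicate that buyer to handle random arrivals. We do both. What we add is a first buyer who measures the distribution of an arbitrary price list and spoils bundles accordingly.

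For welfare, static prices derived from XoS clauses give a constant factor~\cite{FGL}, and D\"utting, Kesselheim and Lucier~\cite{DKL} obtain $O(\log\log m)$ for subadditive buyers. We use clause values and the key lemma of~\cite{DKL} as inputs to price halving. The communication needed for efficient allocation is studied in~\cite{NS,DNO}, and hiding the important goods by a random relabeling is a standard device in that area. Recent work limits the number of prices in other models, for welfare in multi-unit prophet inequalities~\cite{Huang} and for revenue from buyers with budgets~\cite{JL}. We know of no earlier study of the number of bits needed for revenue in the sequential mechanism.

\section{Model and Preliminaries}\label{sec:model}

There is a set $\I$ of $m$ goods with one copy each. We write $L=\log m$ and assume that $m$ exceeds a sufficiently large absolute constant. Each buyer $j$ has a monotone valuation $v_j$ with $v_j(\emptyset)=0$. A valuation is \emph{subadditive} if $v(S\cup T)\le v(S)+v(T)$, and \emph{XoS} if it is a maximum of non-negative additive functions, called clauses. XoS valuations are subadditive, include the monotone submodular ones, and are closed under sums and maxima. We write $\OPT$ for the optimum welfare and $h(n)=\sum_{t=1}^n 1/t$.

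\subsection{Pricing Mechanisms and Advice}

A \emph{price list} is a vector $p\in[0,\infty]^{\I}$, where price $\infty$ means that the good is withheld. Let $p(S)=\sum_{i\in S}p_i$. The \emph{offer} $(X,p)$ is the list that uses $p$ on $X$ and withholds everything else. A number in place of $p$ denotes a common price. A list \emph{uses $D$ prices} if it takes at most $D$ finite values.

The buyers arrive one at a time, and each takes a set $S$ of remaining goods that maximizes $v_j(S)-p(S)$. We let $\Rev(p)$ be the smallest revenue over all arrival orders and all ways of breaking ties. Our lower bounds hold for every tie-breaking rule that selects an inclusion-minimal optimal bundle.

\begin{definition}
A \emph{$B$-bit seller} is a distribution over collections $\mathcal{L}$ of at most $2^B$ price lists. The distribution depends only on $m$ and $\OPT$. The seller \emph{achieves factor $\alpha$} on a class of markets if $\mathbb{E}[\max_{p\in\mathcal{L}}\Rev(p)]\ge\OPT/\alpha$ for every market in the class.
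\end{definition}

Thus the advisor sees both the market and the seller's random choices, and then points to the best list.

We will use one fact about buyers repeatedly. Suppose that $v$ is a maximum of several functions, that the buyer purchases $S$, and that $f$ is a function attaining the maximum at $S$. Since she does not gain by dropping a good,
\begin{equation}\label{eq:marginal}
p_i\le f(S)-f(S\setminus\{i\})\qquad\text{for all }i\in S.
\end{equation}
For example, the \emph{harmonic buyer} with $v(S)=h(|S|)$ never pays more than $1$, although $v(\I)\ge\ln m$.

\subsection{A Charging Inequality}

For finite prices $p$ on a set $X$, define
\[
F(X,p):=\max\Big\{\sum_j\big(v_j(S_j)-p(S_j)\big): S_1,S_2,\ldots\subseteq X\text{ pairwise disjoint}\Big\},\qquad W(X):=F(X,0).
\]
The function $F$ is non-decreasing in $X$ and non-increasing in $p$, and $F(X,p)\ge W(X)-p(X)$.

\begin{claim}\label{clm:charge}
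Let $T\subseteq X$.
\begin{enumerate}
\item[(a)] For subadditive buyers, $F(X,p)\le F(T,p)+F(X\setminus T,p)$.
\item[(b)] If $T$ is the set sold in some outcome of the offer $(X,p)$, then for every $\lambda\ge1$,
\[
F(X\setminus T,p)\le F(T,p)\le F(X,\lambda p)+(\lambda-1)p(T).
\]
\end{enumerate}
\end{claim}
\begin{proof}
For (a), split each bundle into its parts inside and outside $T$. For (b), every subset of $X\setminus T$ was available to every buyer. So the total utility in the outcome is at least $F(X\setminus T,p)$, and by definition it is at most $F(T,p)$. Multiplying prices by $\lambda$ raises the cost of any allocation within $T$ by at most $(\lambda-1)p(T)$.
\end{proof}

\section{Price Halving and Upper Bounds}\label{sec:upper}

\begin{theorem}\label{thm:upper}
For every integer $0\le B<m$, there are $B$-bit sellers that achieve the following factors.
\begin{enumerate}
\item[(i)] $O(\Lambda2^\Lambda)$ for subadditive buyers.
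\item[(ii)] $O(\Lambda2^\Lambda+L^2/\log L)$ for subadditive buyers, with lists that use one price.
\item[(iii)] $O(\Lambda2^\Lambda+L^2/(D\log L))$ for XoS buyers, with lists that use $D\ge1$ prices.
\end{enumerate}
\end{theorem}

In this section we scale the valuations so that $\OPT=1$.

\subsection{Price Halving Framework}

The procedure in Figure~\ref{fig:halving} either reaches a revenue target or finds a cheap set of goods whose removal leaves little surplus.

\begin{figure}[ht]
\begin{framed}
\textbf{Input:} a set $X$, finite base prices $b$ on $X$, a target $R>0$, and an integer $K\ge0$ with $2^Kb_i\ge1$ for all $i\in X$.
\begin{enumerate}
\item Set $X_K=X$.
\item For $t=K-1$ down to $0$:
\begin{enumerate}
\item If $\Rev(X_{t+1},2^tb)\ge R$, return this offer.
\item Otherwise, let $T_t$ be the set sold in a worst outcome of this offer, and set $X_t=X_{t+1}\setminus T_t$.
\end{enumerate}
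\item Report failure and return $Z=X\setminus X_0$.
\end{enumerate}
\end{framed}
\caption{Price halving.}\label{fig:halving}
\end{figure}

\begin{lemma}\label{lem:halving}
For arbitrary valuations, the set $Z$ of goods removed by price halving satisfies $b(Z)\le2R$ at all times. If the procedure fails, then $F(X\setminus Z,b)\le KR$.
\end{lemma}
\begin{proof}
Each removed set has $2^tb(T_t)<R$, so $b(Z)\le\sum_{t\ge0}2^{-t}R=2R$. Since $\OPT=1$, we have $F(X_K,2^Kb)=0$. Claim~\ref{clm:charge}(b) with $\lambda=2$ gives
\[
F(X_t,2^tb)\le F(X_{t+1},2^{t+1}b)+R.
\]
Summing over $t$ proves the second statement.
\end{proof}

\subsection{Pricing a Valuable Set of Goods}

Let $\mathcal{P}$ consist of $\infty$ and the powers of two in $[m^{-3},m^3]$. We first ignore the length of the advice. We need the following published result.

\begin{lemma}[{\cite[Lemma 3.1]{DKL}}]\label{lem:dkl}
There is $\alpha=O(\log\log m)$, $\alpha\ge1$, with the following property. For every monotone subadditive $v$ and every $U\subseteq\I$, there are prices $p\ge0$ on $U$ and a random set $S\subseteq U$ such that $p(T)+\mathbb{E}[v(S\setminus T)-p(S)]\ge v(U)/\alpha$ for all $T\subseteq U$.
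\end{lemma}

\begin{proposition}\label{prop:informed}
Suppose that $W(Y)\ge1/2$. Then some list with prices in $\mathcal{P}$ withholds all goods outside $Y$ and has revenue
\begin{enumerate}
\item[(i)] $\Omega(1/(L\log L))$ for subadditive buyers;
\item[(ii)] $\Omega(\log L/L^2)$ for subadditive buyers, using one price;
\item[(iii)] $\Omega(\min\{1/L,\;D\log L/L^2\})$ for XoS buyers, using $D$ prices.
\end{enumerate}
\end{proposition}
\begin{proof}
We run price halving with $K=\lceil2L\rceil$. The base prices will be powers of two in $[2^{-K},1]$, so any returned offer has prices in $\mathcal{P}$. It remains to choose base prices and a target for which some run succeeds.

\emph{(i)} Apply Lemma~\ref{lem:dkl} to each bundle of an optimal partition of $Y$. This gives prices $p$ on $Y$ with
\[
p(Z)+F(Y\setminus Z,p)\ge\frac1{2\alpha}\qquad\text{for all }Z\subseteq Y.
\]
Obtain $b_i$ by rounding $\max\{2^{-K},\min\{p_i,1\}\}$ down to a power of two, and let $R=1/(4\alpha(K+4))$. Suppose that the procedure fails on $Y$ and returns $Z$. Since $b(Z)\le2R<1$, every $i\in Z$ has $p_i<1$, so $p(Z)\le2b(Z)\le4R$. Since $b_i\le p_i+m^{-2}$, we also have $F(Y\setminus Z,p)\le KR+1/m$. Hence $1/(2\alpha)\le1/(4\alpha)+1/m$, which is false for large $m$.

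\emph{(ii)} Let $R=\log L/(30L^2)$ and $Y_0=Y$. While $Y_t$ is non-empty, run the procedure on $Y_t$ with a common base price $b$, namely the power of two in $[2LR/|Y_t|,\,4LR/|Y_t|)$. If it fails, let $Y_{t+1}$ be the returned set. Lemma~\ref{lem:halving} gives
\[
|Y_{t+1}|\le\frac{2R}{b}\le\frac{|Y_t|}{L},\qquad W(Y_t\setminus Y_{t+1})\le KR+b|Y_t|\le7LR.
\]
If all runs fail, then $Y_t$ is empty after at most $2L/\log L$ runs. By Claim~\ref{clm:charge}(a), $W(Y)\le14L^2R/\log L<1/2$, a contradiction.

\emph{(iii)} Fix an optimal partition of $Y$, and for each bundle a clause that attains its value. Let $w_i$ be the value of good $i$ in its owner's clause. Then $1/2\le w(Y)\le1$, and $F(X,p)\ge w(X)-p(X)$ for all $X\subseteq Y$. Discard the goods with $w_i<1/(4m)$, which have total weight at most $1/4$.

Let $\theta$ be the power of two in $(L/2,L]$. Put good $i$ in class $t$ if $\theta^{-t-1}<w_i\le\theta^{-t}$, and give it base price $b_i=\theta^{-t-1}/2$. Thus $2b_i\le w_i\le2Lb_i$. There are $O(L/\log L)$ classes, so the union $X$ of the $D$ heaviest ones has $w(X)=\Omega(\min\{1,D\log L/L\})$. Run the procedure on $X$ with $R=w(X)/(10L)$. A failure would give
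\[
KR\ge F(X\setminus Z,b)\ge\tfrac12w(X\setminus Z)\ge\tfrac12(10LR-4LR)=3LR,
\]
which is false because $K<3L$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

We use lists that consist of one default price and at most $\sigma:=\lfloor B/(3L)\rfloor$ exceptions, all from $\mathcal{P}$. For $\sigma\ge1$ there are at most $|\mathcal{P}|(m|\mathcal{P}|)^\sigma\le m^{3\sigma}\le2^B$ such lists, so it suffices to show that one of them is good. We treat $\sigma=0$ at the end.

Price halving will handle the prices above roughly $1/\sigma$, where the removed goods are few enough to be named. A short ladder of common prices will handle the rest. Set
\[
K=\lfloor\log(\sigma+1)\rfloor,\qquad b=2^{-K},\qquad r_0=2^{-\lceil L\rceil-2},\qquad a=\lceil\log L\rceil.
\]
Let $u$ be the least integer above $a$ with $\sum_{t=a+1}^ut\ge\log(b/r_0)$, and let $k=u-a$. Define $r_{t+1}=2^{u-t}r_t$ for $0\le t<k$, so that $r_k\ge b$.

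Since $\sigma+1\ge(B+1)/(4L)$, we have $\log(b/r_0)\le\log\frac m{B+1}+\log L+6$. Also $\sum_{t=a+1}^ut\ge(u^2-a^2)/2$. Using $\Lambda\ge\log L$, we get
\[
u\le\sqrt{\Lambda^2+4\log L+13}+1\le\Lambda+O(1).
\]

Run price halving on $\I$ with common base price $b$ and target $R=2^{-u-3}$. The removed set $Z$ always has $|Z|\le2R/b<\sigma+1$. There are three cases.

\paragraph{Case I: the procedure succeeds.} The returned offer uses one price, withholds at most $\sigma$ goods, and earns at least $R=\Omega(2^{-\Lambda})$.

\paragraph{Case II: it fails, and $W(Z)\ge1/2$.} Apply the relevant part of Proposition~\ref{prop:informed} to $Y=Z$. The resulting list has default price $\infty$ and at most $\sigma$ exceptions. It achieves the stated factor because $L\log L\le\Lambda2^\Lambda$.

\paragraph{Case III: it fails, and $W(Z)<1/2$.} Let $X=\I\setminus Z$. Then $W(X)\ge1/2$, so $F(X,r_0)\ge1/4$. Lemma~\ref{lem:halving} gives $F(X,r_k)\le KR\le2^aR$. Applying both parts of Claim~\ref{clm:charge} to a worst outcome of $(X,r_t)$ gives
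\[
F(X,r_t)\le2F(X,r_{t+1})+2^{u-t+1}\Rev(X,r_t).
\]
Multiply by $2^t$ and sum over $0\le t<k$:
\[
\frac14\le2^{k+a}R+2^{u+1}\sum_{t<k}\Rev(X,r_t)=\frac18+2^{u+1}\sum_{t<k}\Rev(X,r_t).
\]
So the $k$ offers $(X,r_t)$ have average revenue at least $2^{-u-4}/k=\Omega(1/(\Lambda2^\Lambda))$. The best of them sells something, so its price is at most $1$ and lies in $\mathcal{P}$.

Finally, if $\sigma=0$, then $K=0$ and $Z=\emptyset$, so Case III applies with $X=\I$. The seller picks $t$ uniformly at random and needs no advice. \hfill$\qed$

\paragraph{Finding the one-price list.} Suppose that the arrival order and tie-breaking rule are fixed, and measure revenue for that order and rule. The same proofs apply, and the list in part (ii) can be found without examining any valuation. One runs the procedure, tries both Case II and Case III if it fails, and keeps the best offer seen. Given $\OPT$, this takes $O(L^2/\log L)$ runs of the market, in which only the set of sold goods is observed.

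\section{A Matching Lower Bound for XoS Buyers}\label{sec:lower}

\begin{theorem}\label{thm:lower}
For every integer $0\le B<m$, there is a market with two XoS buyers in a fixed order with the following property. If the goods are relabeled uniformly at random, every $B$-bit seller has expected revenue at most $2^{-\Lambda+O(\sqrt{\Lambda\log\Lambda})}\,\OPT$.
\end{theorem}

The seller may therefore know everything about the market except which good is which.

\subsubsection*{Challenges and Techniques}

The second buyer, whom we call the \emph{customer}, values goods at $k$ widely separated levels of value per good. Higher levels have fewer goods, and the total value falls by a factor slightly below two from each level to the next. A common price can collect much of the value of one level. At that price, however, the higher levels are nearly free, and together they are worth slightly more. If the customer must choose between the two, she pays almost nothing. The first buyer, the \emph{guard}, forces this choice by buying the cheap goods out of every bundle that would be profitable for the seller.

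A general price list mixes many prices. After a random relabeling, each large pool of goods sees essentially the same mixture, and $B$ bits cannot change this for pools much larger than $B$. We therefore give the customer one \emph{plan} for each possible mixture, which asks for just as many goods as that mixture makes cheap. The guard measures the mixture on separate test pools and spoils the plans that ask for too many.

Two further points make the bound sharp. The guard pays for every plan, so we keep the number of plans small by confining each to a short window of levels. Also, the highest level has nothing above it, so we protect it with a harmonic option. That option is the source of the term $(\log\log m)^2$.

\subsection{The Market}

\paragraph{Parameters.} Let $A=\log(B+2)$, $a=\log A$, and $\Lambda'=\sqrt{2\log\frac m{B+1}+a^2}$. Then $|\Lambda'-\Lambda|\le1$. Indeed, if $B+1\ge\sqrt m$ then $|a-\log L|\le1$, and otherwise both quantities equal $\sqrt{2\log\frac m{B+1}}+o(1)$.

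Let $k=\lfloor\Lambda'-a-10\rfloor$. If $k<1$, then $2^\Lambda=O(A)=O(L)$, and the harmonic buyer together with a buyer of value zero proves the theorem. So assume $k\ge1$, and let $u=a+k$. Then $u=\Lambda-O(1)$, and $u$ is large because $\Lambda\ge\log L$. Set
\[
H=\Big\lceil\sqrt{u/\log u}\Big\rceil,\quad\delta=\frac1H,\quad g=2-9\delta,\quad\epsilon=2^{-2u},\quad\xi=\frac{\delta\epsilon}4,\quad C=5H^2.
\]
For the levels $s=1,\dots,k$, define values $\mu_s$ and sizes $n_s$ by
\[
\mu_s=Ag^{k-s},\qquad n_{k+1}=H\big\lceil(B+2)2^u/\xi^2\big\rceil,\qquad n_s=\lceil\mu_s\rceil n_{s+1}.
\]
Every $\delta n_s$ is an integer, and
\begin{equation}\label{eq:params}
\frac{\mu_s}{n_s}\le\frac1{n_{s+1}},\qquad\frac1{n_s}\le\xi\le\epsilon,\qquad2\epsilon\sum_{s=1}^k\mu_s\le1.
\end{equation}
A good is \emph{$s$-cheap} if its price is at most $1/n_s$.

\paragraph{Plans.} A \emph{cap} is either $0$ or a number $(1+\delta)^{-t}\ge\epsilon$ with $t\in\{0,1,\dots\}$. For $x\in\{1,\dots,k\}$, let $\phi_x(s)=\max\{0,1-\delta|s-x|\}$. The \emph{window} of $x$ is the set of levels with $\phi_x(s)>0$, which has at most $2H-1$ elements. A \emph{plan} $\gamma$ consists of a center $x$ and a cap $c_s$ for each level in its window. The \emph{levels of $\gamma$} are those with $c_s>0$, and we write $s\in\gamma$ for them. There are $O(Hu)$ caps, so the number of plans is
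\[
J\le k\cdot O(Hu)^{2H}=2^{O(\sqrt{u\log u})}.
\]

\paragraph{Goods.} For each plan $\gamma$ and each $s\in\gamma$, create a pool $P_{\gamma,s}$ of $n_s$ goods and a test pool $Q_{\gamma,s}$ of $\lceil n_s/c_s\rceil$ goods. Create one more pool $P_0$ of $n_{k+1}$ goods. All pools are disjoint. Write $P_\gamma=\bigcup_{s\in\gamma}P_{\gamma,s}$.

The pools fit into $m$ goods. For large $u$ they contain at most $2^{3u}n_1$ goods in total, and $n_{k+1}\le(B+1)2^{6u}$. Moreover,
\[
\frac{n_1}{n_{k+1}}\le\prod_{s=1}^kA2^{k-s+1}=2^{(u^2-a^2)/2+k/2}.
\]
Since $k\le u\le\Lambda'-10$, the number of goods used is at most
\begin{equation}\label{eq:size}
(B+1)\,2^{(u^2-a^2)/2+9.5u}\le(B+1)\,2^{(\Lambda'^2-a^2)/2-u/2}=2^{-u/2}m.
\end{equation}
The other goods are worthless to both buyers.

\paragraph{The customer.} Her valuation $v_2$ is the maximum of $f_0$ and the functions $f_\gamma$ over all plans, where
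\[
f_0(S)=12H^2\,h(|S\cap P_0|),\qquad f_\gamma(S)=\sum_{s\in\gamma}\phi_x(s)\frac{\mu_s}{n_s}\min\{|S\cap P_{\gamma,s}|,\lfloor c_sn_s\rfloor\}.
\]

\paragraph{The guard.} Her valuation is $v_1=\sum_\gamma\sum_{s\in\gamma}\max\{\pass_{\gamma,s},\raid_{\gamma,s}\}$, where
\begin{align*}
\pass_{\gamma,s}(S)&=\frac C{n_s}\min\{|S\cap Q_{\gamma,s}|,(1+2\delta)n_s\},\\
\raid_{\gamma,s}(S)&=\frac C{n_s}\min\{|S\cap Q_{\gamma,s}|,(1+\delta)n_s\}+\sum_{t\in\gamma}\frac2{n_t}|S\cap P_{\gamma,t}|.
\end{align*}
The last sum is always less than $4H$.

The functions $f_0$, $f_\gamma$, $\pass_{\gamma,s}$ and $\raid_{\gamma,s}$ are monotone and submodular, so both valuations are XoS. The guard's valuation has at most $2HJ$ terms, each at most $2C$. A plan with $x=1$ and $c_1=1$ is worth at least $\mu_1$ to the customer. Hence
\begin{equation}\label{eq:values}
v_1(\I)\le20H^3J,\qquad\OPT\ge Ag^{k-1}\ge2^{u-O(u/H)}=2^{u-O(\sqrt{u\log u})}.
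\end{equation}

\subsection{Proof of Theorem~\ref{thm:lower}}

Fix a price list. Let $\rho(y)$ be the fraction of all $m$ goods priced at most $y$, and let $\rho_s=\rho(1/n_s)$. Thus $\rho_1\le\dots\le\rho_{k+1}$. The list is \emph{typical} if the following holds for every pool and every threshold $y\in\{1/n_s,\,C/n_s:1\le s\le k+1\}$: the fraction of the pool priced at most $y$ is within $\xi$ of $\rho(y)$.

We first show that atypical lists are very rare. We then describe what the guard buys, and finally show that the customer pays little under every typical list.

\begin{lemma}\label{lem:typical}
Under a uniformly random relabeling, a fixed list is atypical with probability at most $2^{-B-u}$.
\end{lemma}
\begin{proof}
Each pool is a uniformly random set of at least $n_{k+1}$ goods. By Hoeffding's inequality for sampling without replacement~\cite{Hoeffding}, a given pool and threshold violate the condition with probability at most $2\exp(-2\xi^2n_{k+1})\le2\exp(-2(B+2)2^u)$. There are at most $(4HJ+1)(2k+2)\le2^u$ such pairs, and $2(B+2)2^u\ge B+2u+1$.
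\end{proof}

\subsubsection*{The Guard's Purchase}

Call a plan $\gamma$ \emph{open} if, after the guard has left, some pool $P_{\gamma,t}$ still contains a $t$-cheap good. Otherwise call it \emph{closed}.

\begin{lemma}\label{lem:guard}
Let $\gamma$ be a plan.
\begin{enumerate}
\item[(a)] If each $Q_{\gamma,s}$ contains at least $(1+2\delta)n_s$ goods that are $s$-cheap, then the guard buys nothing from $P_\gamma$.
\item[(b)] If $\gamma$ is open, then the guard buys nothing from $P_\gamma$, and each $Q_{\gamma,s}$ contains more than $(1+\delta)n_s$ goods priced at most $C/n_s$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $S$ be the guard's bundle. Say that $s\in\gamma$ \emph{passes} if $\pass_{\gamma,s}(S)>\raid_{\gamma,s}(S)$. If all levels of $\gamma$ pass, then removing $P_\gamma$ from $S$ does not change $v_1(S)$. In that case $S\cap P_\gamma=\emptyset$, because $S$ is minimal.

For (a), suppose that some $s\in\gamma$ does not pass. Let
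\[
d=(1+2\delta)n_s-\min\{|S\cap Q_{\gamma,s}|,(1+\delta)n_s\}\ge\delta n_s.
\]
By adding at most $d$ goods that are $s$-cheap, the guard can hold at least $(1+2\delta)n_s$ goods of $Q_{\gamma,s}$. This raises her value by more than $Cd/n_s-4H$ and costs at most $d/n_s$. Her utility rises by more than $\delta(C-1)-4H>0$, a contradiction.

For (b), suppose again that some level does not pass. Then every good of $P_{\gamma,t}\setminus S$ has marginal value at least $2/n_t$, for every $t\in\gamma$. So $S$ contains all $t$-cheap goods of $P_{\gamma,t}$, and $\gamma$ is closed. Hence all levels of an open plan pass. A level $s$ can pass only if $|S\cap Q_{\gamma,s}|>(1+\delta)n_s$. Each of these goods has marginal value, and hence price, at most $C/n_s$.
\end{proof}

\subsubsection*{The Customer's Purchase}

Assume from now on that the list is typical. Define
\[
\Psi_x=\sum_{s=1}^k\phi_x(s)\mu_s\rho_s,\qquad\Psi=\max_{1\le x\le k}\Psi_x.
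\]
The next two lemmas show that cheap goods give the customer nearly $\Psi$, while closed plans give her slightly less, up to a boundary term.

\begin{lemma}\label{lem:cheap}
The customer's utility is at least $(1-4\delta)\Psi-2H$.
\end{lemma}
\begin{proof}
Choose $x$ with $\Psi_x=\Psi$. For each $s$ in its window, let $c_s$ be the largest cap with $(1+3\delta)c_s\le\rho_s$. Call this plan $\gamma$. By the spacing of the caps,
\[
c_s\ge\frac{\rho_s}{(1+3\delta)(1+\delta)}-\epsilon\ge(1-4\delta)\rho_s-\epsilon.
\]
For $s\in\gamma$ we have $\xi\le\delta c_s$, so $\rho_s-\xi\ge(1+2\delta)c_s$. By typicality, $Q_{\gamma,s}$ has at least $(1+2\delta)n_s$ goods that are $s$-cheap, and $P_{\gamma,s}$ has at least $c_sn_s$. By Lemma~\ref{lem:guard}(a), the guard leaves $P_\gamma$ intact.

The customer can therefore take $\lfloor c_sn_s\rfloor$ goods that are $s$-cheap from each $P_{\gamma,s}$. This costs at most $1$ per level, and so at most $2H-1$ in total. By~\eqref{eq:params}, it is worth at least
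\[
\sum_{s:\,\phi_x(s)>0}\phi_x(s)\mu_s\Big(c_s-\frac1{n_s}\Big)\ge(1-4\delta)\Psi-2\epsilon\sum_s\mu_s\ge(1-4\delta)\Psi-1.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:closed}
Suppose that the customer buys $S$, and that $v_2(S)=f_\gamma(S)$ for a closed plan $\gamma$. Then
\[
v_2(S)\le(1-5\delta)\Psi+A\rho_{k+1}+1.
\]
\end{lemma}
\begin{proof}
Let $x$ be the center of $\gamma$. By~\eqref{eq:marginal} and~\eqref{eq:params}, each good of $S\cap P_{\gamma,s}$ is $(s+1)$-cheap. None is $s$-cheap, since $\gamma$ is closed. By typicality, there are at most $(\rho_{s+1}-\rho_s+2\xi)n_s$ of them. Using $\mu_{s-1}=g\mu_s$ and $\mu_k=A$, we get
\[
v_2(S)\le1+\sum_{s=1}^k\phi_x(s)\mu_s(\rho_{s+1}-\rho_s)\le1+A\rho_{k+1}+g\sum_{s=2}^k\phi_x(s-1)\mu_s\rho_s-\Psi_x.
\]
Let $E=\{s:x<s\le\min\{x+H,k\}\}$. We have $\phi_x(s-1)\le\phi_x(s)+\delta$ for $s\in E$, and $\phi_x(s-1)\le\phi_x(s)$ for all other levels. If $E$ is non-empty and $y$ is a middle element of it, then $\phi_y\ge1/2$ on $E$. So $\sum_{s\in E}\mu_s\rho_s\le2\Psi$, and
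\[
g\sum_{s=2}^k\phi_x(s-1)\mu_s\rho_s-\Psi_x\le(g-1)\Psi_x+2g\delta\Psi\le(g-1+4\delta)\Psi=(1-5\delta)\Psi.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:pay}
The customer pays at most $10H^3$.
\end{lemma}
\begin{proof}
Let $S$ be her bundle, and consider a function that attains $v_2(S)$.

\emph{Case I: the function is $f_0$.} By~\eqref{eq:marginal}, she pays at most $12H^2$.

\emph{Case II: the function is $f_\gamma$, and $\gamma$ is open.} Fix $s\in\gamma$. By Lemma~\ref{lem:guard}(b), the fraction of $Q_{\gamma,s}$ priced at most $C/n_s$ is at least
\[
\frac{(1+\delta)n_s}{n_s/c_s+1}\ge(1+\delta)c_s-\frac2{n_s}\ge(1+\delta)c_s-2\xi.
\]
By typicality, the corresponding fraction of $P_{\gamma,s}$ is at least $(1+\delta)c_s-4\xi\ge c_s$. By Lemma~\ref{lem:guard}(b) again, all of these goods are still available.

Since $S$ is minimal, it lies in $P_\gamma$ and has at most $\lfloor c_sn_s\rfloor$ goods from $P_{\gamma,s}$. If one of them cost more than $C/n_s$, the customer could exchange it for a cheaper good of the same pool without losing value. So she pays at most $C$ per level, and at most $2HC=10H^3$ in total.

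\emph{Case III: the function is $f_\gamma$, and $\gamma$ is closed.} Her value is at least her utility, so Lemmas~\ref{lem:cheap} and~\ref{lem:closed} give $\delta\Psi\le A\rho_{k+1}+2H+1$. Substituting this into Lemma~\ref{lem:closed} yields
\begin{equation}\label{eq:small}
v_2(S)\le2HA\rho_{k+1}+3H^2.
\end{equation}
If $A\rho_{k+1}\le1$, she pays at most $v_2(S)\le4H^2$.

Suppose instead that $\rho_{k+1}>1/A$. Since $\xi\le1/(2A)$, the pool $P_0$ has at least $n_{k+1}/(2A)\ge B+2$ goods that are $(k+1)$-cheap. The guard does not value them, so they are available. Any $B+2$ of them cost at most $1$ and are worth $12H^2h(B+2)\ge6H^2A$. The customer's utility is therefore at least $6H^2A-1>2HA+3H^2$, contradicting~\eqref{eq:small}.
\end{proof}

\subsubsection*{Completing the Proof}

By Lemma~\ref{lem:pay} and~\eqref{eq:values}, a typical list earns at most $30H^3J$. Relabeling does not change $\OPT$, so the seller's collection $\mathcal{L}$ is independent of the relabeling. By Lemma~\ref{lem:typical} and a union bound, $\mathcal{L}$ contains an atypical list with probability at most $2^{-u}$. Revenue never exceeds $\OPT$. Hence the seller's expected revenue is at most
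\[
30H^3J+2^{-u}\,\OPT\le2^{-u+O(\sqrt{u\log u})}\,\OPT.
\]
Since $u=\Lambda-O(1)$, the theorem follows. \hfill$\qed$

\subsection{Random Arrival Orders}

The need for $m^{1-o(1)}$ bits to reach a polylogarithmic factor does not depend on an adversarial order.

\begin{corollary}\label{cor:random}
For XoS buyers who arrive in uniformly random order, every $B$-bit seller loses a factor $2^{\Lambda/2-O(\sqrt{\Lambda\log\Lambda})}$ in expectation.
\end{corollary}
\begin{proof}
If $k<1$, use the harmonic buyer as before. Otherwise, use $G=\lfloor2^{u/2}\rfloor$ guards, each with her own test pools. By~\eqref{eq:size} there are enough goods. There are still at most $2^u$ pairs of a pool and a threshold, so Lemma~\ref{lem:typical} holds.

With probability $1-1/(G+1)$, at least one guard precedes the customer. Define open plans by what remains when the customer arrives. Every guard finds her own test pools intact, so the proof of Lemma~\ref{lem:guard} applies to each guard who precedes the customer. Lemmas~\ref{lem:cheap}--\ref{lem:pay} follow unchanged. The expected revenue is thus at most $30H^3JG+(2^{-u}+1/(G+1))\OPT$, and~\eqref{eq:values} completes the proof.
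\end{proof}

\section{Lists with Few Distinct Prices}\label{sec:prices}

Parts (ii) and (iii) of Theorem~\ref{thm:upper} contain a term that does not decrease with $B$. We now show that no amount of information removes it.

\begin{theorem}\label{thm:prices}
Let $D\ge1$. For a seller who knows the valuations and posts a list that uses $D$ prices, the best factor for XoS buyers is $\Theta(L+L^2/(D\log L))$. For $D=1$ and subadditive buyers, it is $\Theta(L^2/\log L)$. The lower bounds hold for two XoS buyers in a fixed order.
\end{theorem}
\begin{proof}
The upper bounds are Proposition~\ref{prop:informed}(iii) and (ii) with $Y=\I$.

For the lower bound, number the goods $1,\dots,m$ and let $\lambda=L/(4D\log L)$. The first buyer is additive and values good $i$ at $1/(Di)$. The second buyer has the XoS valuation
\[
v_2(S)=\max\Big\{h(|S|),\ \sum_{i\in S,\ i>\sqrt m}\frac\lambda i\Big\}.
\]
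Thus $\OPT=\Omega(L+\lambda L)$. We show that every list that uses $D$ prices earns at most $2$.

Among the goods priced at $r>0$, the first buyer takes only goods with $i\le1/(Dr)$. She therefore spends at most $1/D$ per price, and at most $1$ in total. She takes all free goods, and every good priced at $r$ that she leaves has $i\ge1/(Dr)$. So the second buyer's utility from the additive clause is at most
\[
\sum_{r}\ \sum_{1/(Dr)\le i\le\lambda/r}\frac\lambda i\le D\lambda\big(1+\ln(D\lambda)\big)\le\frac{L\ln L}{4\log L}=\frac{\ln m}4,
\]
where $r$ ranges over the positive finite prices of the list.

Suppose that the second buyer pays more than $1$ for her bundle $S$. By~\eqref{eq:marginal}, $v_2(S)$ is not attained by the harmonic function. So it is attained by the additive clause, and every good in $S$ costs at most $\lambda/\sqrt m$. It follows that $|S|>\sqrt m/\lambda$. Any $\lfloor\sqrt m/\lambda\rfloor$ goods of $S$ cost at most $1$, and through the harmonic function they give utility at least $\ln(\sqrt m/\lambda)-1>(\ln m)/4$. This contradicts the optimality of $S$.
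\end{proof}

Combining Theorems~\ref{thm:upper}(iii), \ref{thm:lower} and~\ref{thm:prices}, and using $2^\Lambda\ge L$, we obtain the joint trade-off.

\begin{corollary}
For XoS buyers, the best factor of a $B$-bit seller whose lists use $D$ prices is
\[
\Big(2^{\Lambda}+\frac{\log^2m}{D}\Big)^{1+o(1)},
\]
uniformly over $0\le B<m$ and $D\ge1$. For $D=1$, the same holds for subadditive buyers.
\end{corollary}

\section{Conclusion and Open Questions}

We have separated two resources that item halving uses together: knowledge of the market and variety of prices. For unit supply, a polylogarithmic revenue guarantee needs nearly linearly many bits of knowledge. It needs only one price, provided that the seller can choose which goods to offer.

Several questions remain. Our hard valuations are not submodular, and submodular buyers might require far less information. For random arrivals, our bounds leave a factor of two in the exponent. We have not determined the value of $D>1$ prices for subadditive buyers, nor treated goods with several copies. Finally, price halving uses a worst arrival order at each step, so our upper bounds for fully adversarial arrivals are existence results. It would be useful to compute a good one-price list for all orders in polynomial time.

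\end{document}
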